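# Best-of-Majority via the Empirical Reward Error: A Short Proof of Optimal Pass@$k$ Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In Pass@$k$ inference, an algorithm samples $N$ responses from a language model, scores them with an imperfect reward model, and submits at most $k$. Di et al. (2026) proved that Best-of-Majority (BoM), which discards infrequent responses before ranking, attains the minimax regret $O(\epsilon_{\mathrm{opt}}+\sqrt{C^*\epsilon_{\mathrm{RM}}^2/k})$. Their proof controls the frequencies of all responses at once, using a bin-packing construction and two union bounds. We show that this part of the argument can be removed. A deterministic inequality charges the regret to the squared reward error on the sample itself, and only the frequency of the optimal response needs a tail bound. The resulting proof takes a few lines, improves the leading constant, and removes a factor $C^*$ from the sampling term. It also gives the $1/\sqrt{k}$ dependence for Best-of-$N$ (BoN) that Di et al. left open.

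## 1 Introduction

Repeated sampling is a basic way to spend computation at inference time. Among the sampled responses, one may favor those that occur often, as in majority voting (Wang et al., 2022), or those that a reward model scores highly, as in BoN (Stiennon et al., 2020). BoM (Di et al., 2026) does both: it filters by frequency and then submits the $k$ survivors with the highest scores. The main theorem of that paper (Theorem 5.1 there) bounds the regret of BoM in terms of the coverage coefficient $C^*$, the mean squared reward error $\epsilon_{\mathrm{RM}}^2$, and the reward error $\epsilon_{\mathrm{opt}}$ at the optimal response.

**Table 1:** Regret bounds for Pass@$k$ inference. The last column counts the tail events that each proof must exclude.

| Result | Regret | Tail events |
|---|---|---|
| BoM (Di et al., 2026) | $\epsilon_{\mathrm{opt}}+\sqrt{4C^*\epsilon_{\mathrm{RM}}^2/k}+5C^*e^{-N/(32C^*)}$ | up to $5C^*$ |
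| **BoM (Theorem 4.1)** | $\epsilon_{\mathrm{opt}}+\sqrt{4C^*\epsilon_{\mathrm{RM}}^2/(3k)}+e^{-N/(32C^*)}$ | one |
| **BoN (Corollary 4.3)** | $\epsilon_{\mathrm{opt}}+\sqrt{N\epsilon_{\mathrm{RM}}^2/k}+e^{-N/C^*}$ | one |
| Lower bound (Di et al., 2026; see Section 5) | $\Omega\big(\min\{1,\epsilon_{\mathrm{opt}}+\sqrt{C^*\epsilon_{\mathrm{RM}}^2/k}\}\big)$ | – |

Most of the existing proof goes into showing that every response that is frequent in the sample is also likely under the language model. This takes work, because there can be arbitrarily many unlikely responses. It raises a first question:

*Q1: Can BoM be analyzed without estimating the probabilities of the submitted responses?*

It can. If $k$ frequent but poor responses outrank the optimal one, then the reward model has a large squared error *on the sample*. That error has expectation at most $\epsilon_{\mathrm{RM}}^2$. Since the regret is itself an expectation, nothing more about these responses is needed.

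This reasoning puts no restriction on the frequency threshold, which suggests a second question:

*Q2: Does the factor $1/\sqrt{k}$ survive when the filter is switched off?*

Without the filter, BoM is BoN, for which Di et al. conjectured that such a bound may be unattainable. We show that the factor does survive.

This paper makes two contributions.

- **A short proof for BoM.** We prove the main theorem of Di et al. for the same algorithm, threshold and assumptions, with a smaller bound. The only outside tools are Jensen's inequality and one application of the Chernoff bound.
- **A Pass@$k$ guarantee for BoN.** The same inequality gives an upper bound for BoN whose term $\sqrt{N\epsilon_{\mathrm{RM}}^2/k}$ matches the known lower bound.

To keep the optimality claim self-contained, we also include the minimax lower bound. Its proof merges the two constructions of Di et al. into one.

**Notations.** We write $[M]=\{1,\dots,M\}$, and $\mathbf 1[\cdot]$ is the indicator of an event. Logarithms are natural. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only.

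## 2 Related Work

**Pass@$k$ inference.** The closest work is Di et al. (2026), whose proof is the only earlier one of the BoM guarantee that we know of. We take the setting and the algorithm from them. We also reuse two of their observations: a poor response that outranks the optimal one must be overestimated, and summing over $k$ distinct responses gains a factor $k$. What we change is the measure under which that sum is taken (see Appendix A). Chakraborty and Ma (2026) study Pass@$k$ in a different problem, learning from demonstrations.

**Analyses of BoN.** For a single output, Huang et al. (2025, Theorem 3.4) bound the regret of BoN by $O(e^{-N/C^*}+\sqrt{N\epsilon_{\mathrm{RM}}^2})$ under uniform coverage. This is the $k=1$ precursor of our Corollary 4.3. Aminian et al. (2025) analyze a smoothed version of BoN, and Sriraman and Block (2026) analyze BoN and a regularized variant under win rate. These works also concern a single output.

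**Moment bounds for order statistics.** It is classical to bound an order statistic by a sum of squares over the sample and only then take expectations (Arnold and Groeneveld, 1979; Aven, 1985). Our proof applies this device to the reward errors of the sampled responses, counted with multiplicity.

## 3 Pass@$k$ inference problem

We use the setting of Di et al. (2026). All statements concern one fixed prompt, which we drop from the notation. Let $\pi_{\mathrm{ref}}$ be a distribution on a countable response set $\mathcal Y$. The true reward $r^*:\mathcal Y\to[0,1]$ is unknown. An algorithm can sample from $\pi_{\mathrm{ref}}$ and query a reward model $\hat r:\mathcal Y\to[0,1]$. Write $\Delta(y)=\hat r(y)-r^*(y)$.

**Assumption 3.1 (Mean squared error).** $\mathbb E_{y\sim\pi_{\mathrm{ref}}}[\Delta(y)^2]\le\epsilon_{\mathrm{RM}}^2$.

**Assumption 3.2 (Optimal response).** The reward $r^*$ has a unique maximizer $y^*$, with $r^*(y^*)=1$ and $\hat r(y^*)=1-\epsilon_{\mathrm{opt}}$.

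The coverage coefficient is $C^*=1/\pi_{\mathrm{ref}}(y^*)\in[1,\infty)$. The two assumptions force $\epsilon_{\mathrm{opt}}^2\le C^*\epsilon_{\mathrm{RM}}^2$.

The algorithm submits a set $S$ of at most $k$ responses. Its realized gap and its regret are

$$
G=1-\max_{y\in S}r^*(y),\qquad \mathrm{Regret}=\mathbb E[G],
$$

with $G=1$ if $S$ is empty.

**Definition 3.3 (Huang et al., 2025; Di et al., 2026).** Fix $k$ and $C^*$. An algorithm is *scaling-monotonic* if its regret tends to zero, uniformly over instances, as $(\epsilon_{\mathrm{RM}},N)\to(0,\infty)$.

We use the Chernoff bound in the following form (Mitzenmacher and Upfal, 2005, Theorem 4.5). If $X$ is binomial with mean $\mu$ and $0<\delta<1$, then

$$
\mathbb P\big(X\le(1-\delta)\mu\big)\le e^{-\delta^2\mu/2}. \tag{1}
$$

## 4 Upper bounds for Pass@$k$ inference

### 4.1 Best-of-Majority

> **Algorithm 1: Best-of-Majority** (Di et al., 2026)
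>
> **Input:** threshold $\alpha>0$, sampling budget $N$, number of submissions $k$.
>
> 1. Draw $\hat y_1,\dots,\hat y_N$ independently from $\pi_{\mathrm{ref}}$.
> 2. Compute $\hat\pi(y)=\frac1N\sum_{i=1}^N\mathbf 1[\hat y_i=y]$ and $\hat{\mathcal Y}_\alpha=\{y:\hat\pi(y)\ge\alpha\}$.
> 3. If $|\hat{\mathcal Y}_\alpha|\le k$, submit all of $\hat{\mathcal Y}_\alpha$. Otherwise submit its $k$ elements with the largest $\hat r$, breaking ties arbitrarily.

The next theorem implies both statements of Theorem 5.1 of Di et al. (2026).

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold and let $\alpha=3/(4C^*)$. For all $N,k\ge1$, Algorithm 1 satisfies*

$$
\mathrm{Regret}\le\epsilon_{\mathrm{opt}}+\sqrt{\frac{4C^*\epsilon_{\mathrm{RM}}^2}{3k}}+e^{-N/(32C^*)}.
$$

*Suppose further that $\epsilon_{\mathrm{RM}}>0$ and $N\ge16C^*\log\big(k/(C^*\epsilon_{\mathrm{RM}}^2)\big)$, which holds in particular when $N\ge16C^*\log(kC^*/\epsilon_{\mathrm{RM}}^2)$. Then*

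$$
\mathrm{Regret}\le\epsilon_{\mathrm{opt}}+\Big(1+\frac2{\sqrt3}\Big)\sqrt{\frac{C^*\epsilon_{\mathrm{RM}}^2}{k}}.
$$

**Proof.** Define the empirical reward error

$$
\hat L=\sum_{y}\hat\pi(y)\Delta(y)^2=\frac1N\sum_{i=1}^N\Delta(\hat y_i)^2.
$$

We claim that, for every $\alpha>0$ and every sample,

$$
G\le\epsilon_{\mathrm{opt}}+\sqrt{\frac{\hat L}{\alpha k}}+\mathbf 1[\hat\pi(y^*)<\alpha]. \tag{2}
$$

Since $G\le1$, we may assume that $\hat\pi(y^*)\ge\alpha$ and $G>\epsilon_{\mathrm{opt}}$. Then $y^*$ passes the filter but is not submitted. So $S$ consists of $k$ distinct responses, and each $y\in S$ satisfies

$$
\hat\pi(y)\ge\alpha,\qquad \Delta(y)\ge(1-\epsilon_{\mathrm{opt}})-(1-G)=G-\epsilon_{\mathrm{opt}}>0, \tag{3}
$$

where the bound on $\Delta(y)$ holds because $\hat r(y)\ge\hat r(y^*)$ and $r^*(y)\le1-G$. These $k$ responses alone give $\hat L\ge k\alpha(G-\epsilon_{\mathrm{opt}})^2$, which proves (2).

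By Jensen's inequality and Assumption 3.1, $\mathbb E\sqrt{\hat L}\le\sqrt{\mathbb E\hat L}\le\epsilon_{\mathrm{RM}}$. Taking expectations in (2) therefore gives

$$
\mathrm{Regret}\le\epsilon_{\mathrm{opt}}+\frac{\epsilon_{\mathrm{RM}}}{\sqrt{\alpha k}}+\mathbb P\big(\hat\pi(y^*)<\alpha\big). \tag{4}
$$

Now set $\alpha=3/(4C^*)$. The count $N\hat\pi(y^*)$ is binomial with mean $N/C^*$, so (1) with $\delta=1/4$ bounds the last term by $e^{-N/(32C^*)}$. This is the first statement. The condition on $N$ is equivalent to $e^{-N/(32C^*)}\le\sqrt{C^*\epsilon_{\mathrm{RM}}^2/k}$, which gives the second. $\square$

**Corollary 4.2 (Di et al., 2026).** *With $\alpha=3/(4C^*)$, Algorithm 1 is scaling-monotonic.*

**Proof.** Since $\epsilon_{\mathrm{opt}}\le\sqrt{C^*}\epsilon_{\mathrm{RM}}$, the regret is at most $3\sqrt{C^*}\epsilon_{\mathrm{RM}}+e^{-N/(32C^*)}$. $\square$

### 4.2 Best-of-$N$

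In the Pass@$k$ setting, BoN submits the $k$ distinct sampled responses with the largest $\hat r$, or all of them if there are fewer than $k$. This is Algorithm 1 with $\alpha=1/N$.

**Corollary 4.3.** *Under Assumptions 3.1 and 3.2, for all $N,k\ge1$, BoN satisfies*

$$
\mathrm{Regret}\le\epsilon_{\mathrm{opt}}+\sqrt{\frac{N\epsilon_{\mathrm{RM}}^2}{k}}+e^{-N/C^*}.
$$

**Proof.** Put $\alpha=1/N$ in (4). The last term is then $(1-1/C^*)^N\le e^{-N/C^*}$. $\square$

**Remark 4.4.** Di et al. (2026, Section 4.2) give the lower bound $\Omega(\min\{1,\sqrt{N\epsilon_{\mathrm{RM}}^2/k}\})$ for BoN and note that the available upper bound misses the factor $1/\sqrt k$. Corollary 4.3 supplies that factor.

To tune $N$, suppose that $\rho=\sqrt{C^*\epsilon_{\mathrm{RM}}^2/k}$ lies in $(0,1)$. The budget $N=\lceil C^*\log(e/\rho)\rceil\le2C^*\log(e/\rho)$ gives

$$
\mathrm{Regret}\le\epsilon_{\mathrm{opt}}+\rho\sqrt{2\log(e/\rho)}+\rho/e.
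$$

Tuned BoN thus attains the rate of Theorem 4.1 up to the square root of a logarithm. BoM avoids this logarithm, and its bound does not deteriorate as $N$ grows.

## 5 General lower bound

The following is the lower bound of Di et al. (2026, Section 6). We make explicit the admissible parameters and the truncation at $1$, which is necessary because rewards lie in $[0,1]$.

**Proposition 5.1.** *Let $C^*\ge2k$, $\epsilon_{\mathrm{RM}}>0$ and $0\le\epsilon_{\mathrm{opt}}\le\min\{1,\sqrt{C^*}\epsilon_{\mathrm{RM}}\}$. For every algorithm and every budget $N$, some instance with coverage coefficient $C^*$ satisfies Assumptions 3.1 and 3.2 and has*

$$
\mathrm{Regret}\ge\frac15\min\Big\{1,\ \epsilon_{\mathrm{opt}}+\sqrt{C^*\epsilon_{\mathrm{RM}}^2/k}\Big\}.
$$

The proof is in Appendix B. Together with Theorem 4.1, it shows that BoM is minimax optimal in this range, up to an absolute constant, once $N$ meets the condition of that theorem.

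## 6 Conclusion

The regret guarantee for BoM does not require the empirical frequencies to approximate $\pi_{\mathrm{ref}}$ anywhere except at $y^*$. Inequality (4) covers every threshold: raising $\alpha$ reduces the effect of reward errors and increases the chance of discarding $y^*$. The guarantees for BoM and BoN follow from two choices of $\alpha$. As in the original theorem, the optimal choice depends on $C^*$, and we have not addressed how to select it from data.

## Appendix A. Comparison with Di et al. (2026)

**Structure of the proofs.** Di et al. weight the squared errors of the submitted responses by $\pi_{\mathrm{ref}}$. They therefore need a lower bound on $\pi_{\mathrm{ref}}(y)$ for each $y\in S$, and they prove that with high probability

$$
\{y:\pi_{\mathrm{ref}}(y)\ge1/C^*\}\subseteq\hat{\mathcal Y}_{3/(4C^*)}\subseteq\{y:\pi_{\mathrm{ref}}(y)\ge1/(4C^*)\}.
$$

This takes four steps:

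1. Apply a lower-tail Chernoff bound and a union bound to the likely responses.
2. Pack the unlikely responses greedily into bins of mass at most $1/(2C^*)$.
3. Show that there are at most $4C^*$ bins.
4. Apply an upper-tail Chernoff bound and a union bound to the bins.

We weight the errors by $\hat\pi$, for which the required lower bound is the definition of the filter. Step 1 is then needed only for $y^*$, and steps 2–4 are replaced by $\mathbb E\sqrt{\hat L}\le\epsilon_{\mathrm{RM}}$. The dependence of $S$ on the sample causes no difficulty, because $S$ does not appear on the right side of (2).

**High-probability bounds.** Their theorem concerns the expected gap, but their proof also shows that $G\le\epsilon_{\mathrm{opt}}+\sqrt{4C^*\epsilon_{\mathrm{RM}}^2/k}$ with probability at least $1-5C^*e^{-N/(32C^*)}$. This by-product does not require binning either. The next statement strengthens it and is not used elsewhere.

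**Proposition A.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\alpha=3/(4C^*)$ and $t=\sqrt{2C^*\epsilon_{\mathrm{RM}}^2/k}$. Then Algorithm 1 satisfies*

$$
\mathbb P(G>\epsilon_{\mathrm{opt}}+t)\le e^{-N/(32C^*)}+e^{-kN/(20C^*)}.
$$

**Proof.** Let $B=\{y:\Delta(y)>t\}$, $q=\pi_{\mathrm{ref}}(B)$ and $\nu=kN/C^*$. Markov's inequality gives $q\le k/(2C^*)$ when $\epsilon_{\mathrm{RM}}>0$, and $q=0$ otherwise.

If $G>\epsilon_{\mathrm{opt}}+t$ and $\hat\pi(y^*)\ge\alpha$, then by (3) all $k$ submitted responses lie in $B$. Hence $N\hat\pi(B)\ge Nk\alpha=3\nu/4$. The set $B$ is fixed, so $N\hat\pi(B)$ is binomial, and

$$
\mathbb P\big(N\hat\pi(B)\ge3\nu/4\big)\le\frac{(1+q/2)^N}{(3/2)^{3\nu/4}}\le e^{\nu/4-3\nu/10}=e^{-\nu/20},
$$

where the first inequality is Markov's inequality for $(3/2)^{N\hat\pi(B)}$, and the second uses $Nq\le\nu/2$ and $\log(3/2)\ge2/5$. Adding $\mathbb P(\hat\pi(y^*)<\alpha)\le e^{-N/(32C^*)}$ finishes the proof. $\square$

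## Appendix B. Proof of the lower bound

Di et al. use one family of instances for each term of the lower bound. We keep their reference policy and averaging argument, and choose rewards that handle both terms together.

**Proof of Proposition 5.1.** Set

$$
g_0=\epsilon_{\mathrm{opt}}+\sqrt{\frac{C^*\epsilon_{\mathrm{RM}}^2-\epsilon_{\mathrm{opt}}^2}{2k-1}},\qquad g=\min\{1,g_0\}.
$$

We have $g_0\ge\epsilon_{\mathrm{opt}}$ and

$$
g_0^2\ge\epsilon_{\mathrm{opt}}^2+\frac{C^*\epsilon_{\mathrm{RM}}^2-\epsilon_{\mathrm{opt}}^2}{2k-1}\ge\frac{C^*\epsilon_{\mathrm{RM}}^2}{2k}>0.
$$

It follows that $g>0$, $g\ge\epsilon_{\mathrm{opt}}$, and

$$
\min\Big\{1,\ \epsilon_{\mathrm{opt}}+\sqrt{C^*\epsilon_{\mathrm{RM}}^2/k}\Big\}\le(1+\sqrt2)g\le\frac52\,g. \tag{5}
$$

Take $\mathcal Y=\{y_0,y_1,\dots,y_{2k}\}$. For $i\in[2k]$, let $\pi_{\mathrm{ref}}(y_i)=1/C^*$ and $\hat r(y_i)=1-\epsilon_{\mathrm{opt}}$. The response $y_0$ receives the remaining mass and has both rewards equal to zero. In instance $j\in[2k]$, let $r^*(y_j)=1$ and $r^*(y_i)=1-g$ for $i\in[2k]\setminus\{j\}$.

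Each instance satisfies Assumption 3.2 and has coverage coefficient $C^*$. Since $\epsilon_{\mathrm{opt}}\le g\le g_0$, its mean squared error is

$$
\frac{\epsilon_{\mathrm{opt}}^2+(2k-1)(g-\epsilon_{\mathrm{opt}})^2}{C^*}\le\epsilon_{\mathrm{RM}}^2.
$$

All instances share $\pi_{\mathrm{ref}}$ and $\hat r$, so $S$ has the same law in each. Because $\sum_{j=1}^{2k}\mathbb P(y_j\in S)\le k$, some $j$ has $\mathbb P(y_j\in S)\le1/2$. In that instance $G\ge g$ whenever $y_j\notin S$. Hence $\mathrm{Regret}\ge g/2$, and (5) gives the claim. $\square$
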